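# Learning near-optimal policies from a single sample path without the inherent Bellman error

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to learn a near-optimal policy in a discounted Markov decision problem from one trajectory of a fixed behaviour policy. The bound of Antos, Szepesvári and Munos for this problem converges at rate $N^{-1/4}$ to a limit set by the inherent Bellman error of the function set. That limit need not vanish even if the set contains the optimal action-value function $Q^*$. We give a multi-step version of their Bellman-residual criterion for which the rate is $N^{-1/2}$, up to logarithms, and the limit depends only on how well $Q^*$ is approximated. We also determine what this costs. Suppose that $Q^*$ is in the function set, the effective horizon is $H$, the concentrability coefficients are at most $C$, and every action has probability at least $1/W$. Over a wide range of parameters, the logarithm of the minimax path length for accuracy $\varepsilon$ is of order $\sqrt{H\log W\log C\log(1/\varepsilon)}$. When $C$ and $1/\varepsilon$ are superpolynomial in $H$, the leading constant is $\sqrt2$. The sample complexity is therefore subexponential in the horizon, but not polynomial.

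**Key words** Reinforcement learning, off-policy learning, Bellman-residual minimization, realizability, concentrability, finite-sample bounds, minimax lower bounds

## 1 Introduction

A controller often has to be designed from one long record of a system that was run under an earlier controller. If the state space is large, the designer must also choose a set of functions to represent action values. In regression it is enough that such a set contains a good approximation of the target. This paper asks whether the same is enough for control.

The starting point is Theorem 4 of Antos, Szepesvári and Munos (2008), hereafter ASM. For a stationary, exponentially mixing path of length $N$, they show that fitted policy iteration, run long enough, returns a policy $\hat\pi$ with

$$\|Q^*-Q^{\hat\pi}\|_\rho\lesssim H^2C_{\rho,\nu}^{1/2}\big(E(\mathcal F^L)+\tilde O(N^{-1/4})\big).$$

Here $H=1/(1-\gamma)$, $C_{\rho,\nu}$ is a concentrability coefficient, and $E(\mathcal F^L)$ is the total inherent Bellman error. This error is small only if the Bellman image of *every* candidate function is close to the function set. Adding one function to a set that contains $Q^*$ can make it large.

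Later work improved the rate and the power of $H$, but the inherent Bellman error proved hard to remove. With independent transitions it cannot be removed under concentrability alone (Foster et al., 2022). Xie and Jiang (2021) removed it, at rate $N^{-1/4}$, under the much stronger condition that all transition densities are bounded. For trajectory data, Jia et al. (2024) ruled out polynomial sample complexity for policy *evaluation*. Plain importance sampling needs no closure property, but its weights are as large as $(1/\varepsilon)^{H\log W}$.

Our main result (Theorem 3) gives three guarantees for a single estimator.

1. The inherent Bellman error is replaced by the Bellman residual of the best single function, and the rate becomes $\tilde O(N^{-1/2})$.
2. If $Q^*$ is in the function set and rewards are bounded by one, the path length needed for accuracy $\varepsilon$ is, up to polynomial and logarithmic factors, at most
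$$\varepsilon^{-2}\exp\sqrt{2H\,\log W\,\log C\,\log(8H^2/\varepsilon)}.$$
3. If the inherent Bellman error happens to vanish, the $\tilde O(N^{-1/2})$ rate holds with polynomial constants.

Theorem 4 shows that no algorithm can essentially improve the exponent in the second guarantee. In particular, realizability and coverage of all policies do not make control from trajectories possible with polynomially many samples.

The exponent has a simple informal explanation. Suppose a candidate is wrong by $y$ on a set of mass $p$, yet looks consistent along $k$-step segments of the path. Then it must be wrong by $\gamma^{-k}y$ on a set of mass roughly $p/C$ or more. Errors are bounded, so this can continue for only about $H\log(1/\varepsilon)$ steps in total. Inspecting a set of mass $C^{-i}$ with segments of length $k_i$ costs $C^iW^{k_i}$ samples. Equalizing these costs, by shortening the segments as the sets become rarer, gives the square root.

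Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the results. It then bounds the error of the fitting procedure (4.1), propagates this error (4.2), and proves the upper bound (4.3) and the lower bound (4.4). Section 5 discusses earlier work and Section 6 concludes.

## 2 Definitions

We consider a discounted Markov decision problem (MDP) with state space $\mathcal X$, a set $\mathcal A$ of $L\ge2$ actions, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Logarithms are natural, and $x_+=\max(x,0)$.

**Assumption 1 (MDP Regularity)** *$\mathcal X$ is a compact subset of a Euclidean space, and the random rewards are at most $\hat R_{\max}$ in absolute value.*

Policies are stationary and may be stochastic. For a bounded measurable $f$ on $\mathcal X\times\mathcal A$, let

$$(P^\pi f)(x,a)=\int\sum_{a'}\pi(a'|x')f(x',a')\,P(dx'|x,a),\qquad T^\pi f=r+\gamma P^\pi f.$$

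Let $\pi_f$ be the greedy policy of $f$, with ties resolved in favour of the smallest index, and put $Tf=T^{\pi_f}f$. The fixed points of $T^\pi$ and $T$ are $Q^\pi$ and $Q^*$. The corresponding state values are $V^\pi$ and $V^*$. Directly from the definitions,

$$T^\pi f\le Tf,\qquad Tf-Tf'\le\gamma P^{\pi_f}(f-f'),\qquad |Tf-Tf'|\le\gamma P^{\pi_{|f-f'|}}|f-f'|.\tag{1}$$

We also use the $k$-step operator $T_k^\pi=(T^\pi)^{k-1}T$.

The data are a path $(X_t,A_t,R_t)_{1\le t\le N}$ of a known behaviour policy $\pi_b$ with $\pi_b(a|x)\ge1/W$ for all $x,a$. Thus $W\ge2$. The state process is stationary with unknown distribution $\nu$. As in ASM, $\nu$ is extended to $\mathcal X\times\mathcal A$ by drawing the action uniformly. We write $\|\cdot\|_\rho$ for the $L^2(\rho)$-norm. Norms and inner products without a subscript refer to $L^2(\nu)$.

Let $\mathcal F$ be a set of functions on $\mathcal X$ bounded by $Q_{\max}$. The candidates are the elements of $\mathcal F^L$, viewed as functions on $\mathcal X\times\mathcal A$. Put $B=\max(Q_{\max},H\hat R_{\max})$. Suprema and selections over $\mathcal F$ are assumed measurable.

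## 3 Algorithm

The function $Q^*$ satisfies $Q^*\ge T_k^\pi Q^*$ for every $\pi$, with equality for its own greedy policy. A candidate can therefore be refuted in two ways. It may overestimate the $k$-step return of its own greedy policy, or it may underestimate that of another policy. The algorithm looks for such violations where the candidate differs substantially from a rival.

The inputs are a penalty level $\lambda>0$ and a tolerance $\eta\in[0,B/H]$. The tolerance serves only to absorb uniform approximation errors and may be set to zero. Let $K=\lceil\log_2N\rceil$ and $\eta_k=H(1-\gamma^k)\eta$.

A *test* of $f\in\mathcal F^L$ is a tuple $\chi=(k,s,f',y,\kappa)$. It consists of a length $k\in\{1,\dots,K\}$, a sign $s\in\{\pm1\}$, a rival $f'\in\mathcal F^L$, a threshold $y\ge0$ and a scale $\kappa\in[0,1]$. It determines the function and the policy

$$h=\kappa\,\big(s(f-f')-y\big)_+,\qquad \pi=\begin{cases}\pi_f,&s=+1,\\ \pi_{f'},&s=-1.\end{cases}\tag{2}$$

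Write $Z_t=(X_t,A_t)$, and define

$$w_t=\frac1{L\pi_b(A_t|X_t)}\prod_{m=1}^{k-1}\frac{\mathbb I\{A_{t+m}=\pi(X_{t+m})\}}{\pi_b(A_{t+m}|X_{t+m})},\qquad Y_t=\sum_{m=0}^{k-1}\gamma^mR_{t+m}+\gamma^k\max_af(X_{t+k},a).$$

The empirical loss of $f$ under $\chi$ is

$$\hat{\mathcal L}_N(f,\chi)=\frac1{N-K}\sum_{t=1}^{N-K}l_t,\qquad l_t=w_t\,h(Z_t)\Big(2s\big(f(Z_t)-Y_t\big)-2\eta_k-h(Z_t)\Big).\tag{3}$$

For $\eta=0$ the summand equals $w_t[(f(Z_t)-Y_t)^2-((f-sh)(Z_t)-Y_t)^2]$. This is the modified Bellman-residual loss of ASM, with a multi-step target and with $f-sh$ as the auxiliary function.

The algorithm computes

$$\hat S(f)=\sup_\chi\big\{\hat{\mathcal L}_N(f,\chi)-\lambda^2W^k\big\},\tag{4}$$

selects $\hat f\in\mathcal F^L$ with $\hat S(\hat f)\le\inf_f\hat S(f)+\lambda^2$, and returns $\hat\pi=\pi_{\hat f}$.

**Lemma 1 (Moments of the Empirical Loss)** *Let $\Delta(f,\chi)=s(f-T_k^\pi f)-\eta_k$. Then*

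$$\mathbb E\,l_t=\mathcal L(f,\chi):=2\langle h,\Delta(f,\chi)\rangle-\|h\|^2,\qquad |l_t|\le16B^2W^k,\qquad \mathbb E\,l_t^2\le64B^2W^k\|h\|^2.$$

*Proof* The weight $w_t$ is the likelihood ratio of the law under which $A_t$ is uniform and the next $k-1$ actions follow $\pi$. Under that law $Z_t\sim\nu$, and the conditional mean of $Y_t$ given $Z_t$ is $(T_k^\pi f)(Z_t)$. This gives the first claim.

Next, $|Y_t|\le B$, $\eta_k\le B$ and $0\le h\le2B$, so $|l_t|\le8Bw_th(Z_t)$. The other two claims follow from $w_t\le W^k$ and $\mathbb E[w_th(Z_t)^2]=\|h\|^2$. □

## 4 Main Result

Let $P_b$ be the state transition kernel under $\pi_b$. The $\beta$-mixing coefficients of the state process are $\beta_m=\int\|P_b^m(x,\cdot)-\nu\|_{TV}\,\nu(dx)$.

**Assumption 2 (Sample Path Properties)** *The path is stationary, $\pi_b\ge1/W$, and $\beta_m\to0$.*

**Definition 1 (Concentrability)** For a distribution $\rho$ on $\mathcal X\times\mathcal A$ and $m\ge1$, let

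$$c_\rho(m)=\sup_{\pi_1,\dots,\pi_m}\Big\|\frac{d(\rho P^{\pi_1}\cdots P^{\pi_m})}{d\nu}\Big\|_\infty,\qquad \Gamma_\rho=\sum_{m\ge1}\gamma^m\sqrt{c_\rho(m)},$$

with $c_\rho(m)=\infty$ if a density fails to exist.

The $c_\rho(m)$ are the coefficients of ASM, whose bound involves $C_{\rho,\nu}=H^{-2}\sum_{m\ge1}m\gamma^{m-1}c_\rho(m)$. Allowing stochastic policies does not change the supremum, since the resulting laws are mixtures of those of deterministic policies. By Jensen's inequality,

$$\|P^{\pi_1}\cdots P^{\pi_m}z\|_\rho\le\sqrt{c_\rho(m)}\,\|z\|.\tag{5}$$

We keep the capacity measure of ASM. The *VC-crossing dimension* $V_{\mathcal F^\times}$ is the VC-dimension of the sets $\{x:f_1(x)\ge f_2(x)\}$ with $f_1,f_2\in\mathcal F$.

**Assumption 3 (Function Set)** *$V_{\mathcal F^\times}<\infty$.*

**Definition 2 (Approximation Errors)** Let

$$E^*_\eta=\inf_{f\in\mathcal F^L}\big\|(|f-Tf|-\eta)_+\big\|,\qquad E_1=\sup_{f\in\mathcal F^L}\inf_{f'\in\mathcal F^L}\|f'-Tf\|.$$

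The quantity $E_1$ is at most the inherent one-step Bellman error of ASM, and hence at most $E(\mathcal F^L)$. The quantity $E^*_\eta$ concerns a single function, and it can only decrease when $\mathcal F$ grows. The following facts are proved in the Appendix.

**Proposition 2**

*a) $\Gamma_\rho\le H^{3/2}C_{\rho,\nu}^{1/2}$.*

*b) If $\sup_mc_\rho(m)\le C$ for some $\rho$, then $\sup_mc_\nu(m)\le C$. In that case $\Gamma_\rho$ and $1+\Gamma_\nu$ are at most $H\sqrt C$.*

*c) $E^*_\eta\le(1+\sqrt W)\inf_f\|f-Q^*\|$, and $E^*_\eta=0$ if $\|f-Q^*\|_\infty\le\eta/2$ for some $f\in\mathcal F^L$. If $\Gamma_\nu<\infty$, then $\inf_f\|f-Q^*\|\le(1+\Gamma_\nu)E_1$.*

**Theorem 3 (Finite-sample Error Bounds)** *Let Assumptions 1–3 hold and let $\Gamma_\nu<\infty$. Let $N\ge8$ and $0<\delta<1$, let $\tau\ge1$ be an integer with $N\beta_\tau\le\delta/2$, and put*

$$\Lambda_N=(K+\tau)\big(L^2(V_{\mathcal F^\times}+1)\log N+\log(1/\delta)\big),\qquad \mathcal E=(1+\Gamma_\nu)E^*_\eta.$$

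*Run the algorithm with $\lambda\ge c_0B\sqrt{\Lambda_N/N}$, where $c_0\ge1$ is an absolute constant. With probability at least $1-\delta$, the following hold simultaneously for all $\rho$.*

*a) For every $k\ge1$ with $\gamma^{2k}c_\nu(k)\le1/4$,*

$$\|Q^*-Q^{\hat\pi}\|_\rho\le6H^2\eta+34\,\Gamma_\rho\big(\mathcal E+W^{k/2}\lambda\big).\tag{6}$$

*b) If $\sup_mc_\nu(m)\le C$ with $C\ge2$, then for every $\varepsilon\in(0,B]$,*

$$\|Q^*-Q^{\hat\pi}\|_\rho\le\varepsilon+6H^2\eta+18H\,\Gamma_\rho\sqrt{We^{\ell(\varepsilon)}}\,(\mathcal E+\lambda),\tag{7}$$

*where $\ell(\varepsilon)=\sqrt{2H\log W\log C\log(4HB/\varepsilon)}$.*

*c) In all cases,*

$$\|Q^*-Q^{\hat\pi}\|_\rho\le2H\eta+12\,\Gamma_\rho\big(E_1+\mathcal E+\sqrt W\lambda\big).\tag{8}$$

For the following comments, take $\eta=0$ and the smallest permitted $\lambda$.

A length $k$ as in a) exists because $\Gamma_\nu<\infty$. Under the exponential mixing assumed by ASM, $\Lambda_N$ is polylogarithmic in $N$. So (6) has the form $O(\inf_f\|f-Q^*\|)+\tilde O(N^{-1/2})$. By Proposition 2c), its limit vanishes whenever that of ASM does, and also whenever $Q^*\in\mathcal F^L$.

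The condition $\Gamma_\nu<\infty$ follows from ASM's condition $C_{\rho,\nu}<\infty$ when $\rho=\nu$. It also follows from bounded concentrability for any $\rho$. In particular, it holds if all transition densities with respect to $\nu$ are at most $C_\nu$, as in ASM's supremum-norm bound. Taking point masses for $\rho$ then gives (6)–(8) in the supremum norm, with $H\sqrt{LC_\nu}$ in place of $\Gamma_\rho$.

The factor $W^{k/2}$ in (6) can be exponential in $H$, but b) shows that far shorter paths are already useful. If $Q^*\in\mathcal F^L$ and $\sup_mc_\rho(m)\le C$, then the loss is at most $2\varepsilon$ as soon as

$$\frac N{\Lambda_N}\ge(18c_0)^2\,\frac{H^4CWB^2}{\varepsilon^2}\,e^{\ell(\varepsilon)}.\tag{9}$$

The algorithm needs neither $C$ nor $\varepsilon$. Part c) shows that the factor $e^{\ell(\varepsilon)}$ disappears when $E_1=0$.

To state the lower bound, let $\mathcal P(\gamma,W,C)$ be the class of problems that satisfy Assumptions 1 and 2 and have the following properties:

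- there are two actions, and the rewards lie in $[-1,1]$;
- $\beta_m\le2^{-m}$ and $c_\nu(m)\le C$ for all $m\ge1$;
- $Q^*\in\mathcal F^2$, where $\mathcal F$ has at most four elements, each bounded by $H$.

A learner may be randomized and may know $\gamma$, $\mathcal X$, $\mathcal F$, $\pi_b$ and $r$.

**Theorem 4 (Lower Bound)** *Let $\gamma\ge1/2$, $W\ge2$ and $J=\log\frac1{512\varepsilon}\big/\log\frac1\gamma$. Suppose that $J\ge1$, $C\ge240J$ and*

$$1\le N\le\frac1{WC^2}\exp\sqrt{2J\,\log W\,\log\frac C{120J}}.\tag{10}$$

*Then for every learner there is a problem in $\mathcal P(\gamma,W,C)$ on which $\|Q^*-Q^{\hat\pi}\|_\nu>\varepsilon$ with probability greater than $1/3$.*

Thus $e^{\Omega(\sqrt H)}$ samples are needed even with a uniform behaviour policy, a small constant $\varepsilon$ and $C=O(H)$.

Let $N^*$ be the smallest path length at which some learner achieves $\|Q^*-Q^{\hat\pi}\|_\nu\le\varepsilon$, with probability at least $2/3$, throughout $\mathcal P(\gamma,W,C)$.

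**Corollary 5** *Let $H\to\infty$ with $W\ge2$, $C\ge H^2$, $\varepsilon\le1/H$ and $\log(WC/\varepsilon)\le\sqrt H$. Then*

$$\log N^*=\Theta(G),\qquad G=\sqrt{H\log W\log C\log(1/\varepsilon)}.$$

*If also $\log H=o(\log C)$ and $\log H=o(\log(1/\varepsilon))$, then $\log N^*=(\sqrt2+o(1))\,G$.*

### 4.1 Bounds on the Error of the Fitting Procedure

The only probabilistic input to Theorem 3 is the next lemma, which is proved in the Appendix.

**Lemma 6** *Under the conditions of Theorem 3, with probability at least $1-\delta$, every $f\in\mathcal F^L$ and every test $\chi$ of $f$ satisfy*

$$|\hat{\mathcal L}_N(f,\chi)-\mathcal L(f,\chi)|\le\tfrac12\|h\|^2+\lambda^2W^k.\tag{11}$$

We work on this event until the end of Section 4.3. Fix an arbitrary $f_0\in\mathcal F^L$, and put

$$e=(|f_0-Tf_0|-\eta)_+,\qquad e^\pi=\sum_{m\ge0}(\gamma P^\pi)^me,\qquad \mathcal E_0=(1+\Gamma_\nu)\|e\|,\qquad b_k=\mathcal E_0+\lambda W^{k/2}.$$

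By (5), $\|e^\pi\|\le\mathcal E_0$ for every $\pi$. Telescoping gives

$$T_k^\pi f_0-f_0=(\gamma P^\pi)^{k-1}(Tf_0-f_0)+\sum_{m=0}^{k-2}(\gamma P^\pi)^m(T^\pi f_0-f_0).$$

We have $|Tf_0-f_0|\le\eta+e$. We also have $T^\pi f_0\le Tf_0$, with equality for $\pi=\pi_{f_0}$. Therefore

$$T_k^\pi f_0-f_0\le\eta_k+e^\pi\ \text{ for all }\pi,\qquad f_0-T_k^\pi f_0\le\eta_k+e^\pi\ \text{ for }\pi=\pi_{f_0}.\tag{12}$$

**Lemma 7** *Fix the components $k,s,f',y$ of a test of $\hat f$. Let $u=(s(\hat f-f')-y)_+$, and let $\Delta=\Delta(\hat f,\chi)$, which does not depend on $\kappa$. If $\Delta\ge u-z$ on $\{u>0\}$ for some function $z$, then $\|u\|\le\|z\|+3b_k$.*

*Proof* By (2) and (12), every test of $f_0$ has $\Delta(f_0,\chi)\le e^\pi$. Hence (11) gives

$$\hat S(f_0)\le\sup_{x\ge0}\,(2x\mathcal E_0-x^2/2)=2\mathcal E_0^2,$$

and so $\hat S(\hat f)\le2\mathcal E_0^2+\lambda^2$. Applying (11) to $\hat f$ with $h=\kappa u$, we get

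$$2\langle h,\Delta\rangle\le\tfrac32\|h\|^2+2\mathcal E_0^2+3\lambda^2W^k\le\tfrac32\|h\|^2+3b_k^2.$$

There is nothing to prove if $\|u\|\le b_k$. Otherwise take $\kappa=b_k/\|u\|$. Then $\|h\|=b_k$, and $\langle h,\Delta\rangle\ge b_k(\|u\|-\|z\|)$ by Cauchy–Schwarz. Thus $\|u\|-\|z\|\le\frac94b_k$. □

### 4.2 Propagation of Errors

We track the part of $\hat f-f_0$ that exceeds a given level. For $s=\pm1$ and $y\ge0$, let

$$g_s=s(\hat f-f_0)-2H\eta,\qquad \Psi_s(y)=\|(g_s-y)_+\|.$$

Then $\Psi_s\le2B$, and $\Psi_s(y)=0$ for $y\ge2B$. The next lemma is the central step. It is useful even when its leading factor exceeds one, because each application raises the level.

**Lemma 8** *For all $k\ge1$, $y\ge0$ and $s=\pm1$,*

$$\Psi_s(y)\le\gamma^k\sqrt{c_\nu(k)}\;\Psi_s(\gamma^{-k}y)+4b_k.\tag{13}$$

*Proof* If $k>K$, then $b_k\ge\lambda\sqrt N\ge B$ and the claim is trivial. So let $k\le K$, and test $\hat f$ with sign $s$, rival $f_0$ and threshold $y+2H\eta$. Then $u=(g_s-y)_+$, and

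$$\Delta=s(\hat f-f_0)+s(f_0-T_k^\pi f_0)-s(T_k^\pi\hat f-T_k^\pi f_0)-\eta_k.$$

The policy is $\pi=\pi_{\hat f}$ if $s=1$, and $\pi=\pi_{f_0}$ if $s=-1$. In both cases, (12) and (1) give

$$s(f_0-T_k^\pi f_0)\ge-\eta_k-e^\pi,\qquad s(T_k^\pi\hat f-T_k^\pi f_0)\le(\gamma P^\pi)^k\big[s(\hat f-f_0)\big].$$

Since $2\eta_k=2H\eta(1-\gamma^k)$, it follows that

$$\Delta\ge g_s-(\gamma P^\pi)^kg_s-e^\pi=(g_s-y)-(\gamma P^\pi)^k(g_s-\gamma^{-k}y)-e^\pi.$$

So Lemma 7 applies with $z=(\gamma P^\pi)^k(g_s-\gamma^{-k}y)_++e^\pi$. By (5), $\|z\|\le\gamma^k\sqrt{c_\nu(k)}\,\Psi_s(\gamma^{-k}y)+\mathcal E_0$. Finally, $\mathcal E_0\le b_k$. □

**Lemma 9** *For all $y\ge0$ and all $\rho$,*

$$\|Q^*-Q^{\hat\pi}\|_\rho\le2Hy+6H^2\eta+2\Gamma_\rho\big(\Psi_{+1}(y)+\Psi_{-1}(y)+\mathcal E_0\big).$$

*Proof* Let $\pi'$ be greedy for $|f_0-Q^*|$. By (1), $|f_0-Q^*|\le\eta+e+\gamma P^{\pi'}|f_0-Q^*|$. Iterating gives $|f_0-Q^*|\le H\eta+e^{\pi'}$. Hence

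$$|\hat f-Q^*|\le y+3H\eta+(g_{+1}-y)_++(g_{-1}-y)_++e^{\pi'}.$$

Since $\hat\pi$ is greedy for $\hat f$, we have $V^*(x)-Q^*(x,\hat\pi(x))\le2\max_a|\hat f-Q^*|(x,a)$. With $\pi''$ greedy for $|\hat f-Q^*|$, this yields

$$0\le Q^*-Q^{\hat\pi}\le2\gamma P^{\pi''}|\hat f-Q^*|+\gamma P^{\hat\pi}(Q^*-Q^{\hat\pi}).$$

Iterating, we obtain $Q^*-Q^{\hat\pi}\le2\sum_{m\ge1}\gamma^m(P^{\hat\pi})^{m-1}P^{\pi''}|\hat f-Q^*|$. Insert the bound on $|\hat f-Q^*|$ and apply (5) to each term. □

### 4.3 Proof of the Main Result

*Proof of Theorem 3* We prove the bounds with $\mathcal E_0$ in place of $\mathcal E$. The event of Lemma 6 does not depend on $f_0$, so the infimum over $f_0$ can be taken afterwards.

a) At $y=0$, (13) gives $\Psi_s(0)\le\frac12\Psi_s(0)+4b_k$, so $\Psi_s(0)\le8b_k$. Lemma 9 now yields (6).

b) Write $\ell=\ell(\varepsilon)$. For the integers $0\le i<\ell/\log C$, put

$$k_i=\Big\lceil\frac{\ell-i\log C}{\log W}\Big\rceil\ge1.$$

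Then $C^iW^{k_i}\le We^\ell$, and

$$\sum_ik_i\ge\int_0^{\ell/\log C}\frac{\ell-x\log C}{\log W}\,dx=\frac{\ell^2}{2\log C\log W}=H\log\frac{4HB}\varepsilon.$$

Start at $y=\varepsilon/(2H)$ and apply (13) with $k_0,k_1,\dots$ in turn. Since $1/\gamma\ge e^{1/H}$, the final level is at least $2B$, where $\Psi_s$ vanishes. Using $\gamma^{k_i}\le\gamma$ and $b_k\le W^{k/2}(\mathcal E_0+\lambda)$, we get

$$\Psi_s(y)\le4\sum_i\gamma^iC^{i/2}b_{k_i}\le4H\sqrt{We^\ell}\,(\mathcal E_0+\lambda).$$

Lemma 9 now yields (7).

c) Take any $f'\in\mathcal F^L$ and let $z=|f'-T\hat f|$. Apply Lemma 7 with $k=1$ and $y=\eta$. Here $\Delta=s(\hat f-T\hat f)-\eta$, so $u_s=(s(\hat f-f')-\eta)_+$ satisfies $\|u_s\|\le\|z\|+3b_1$. Moreover,

$$|\hat f-T\hat f|\le\eta+u_{+1}+u_{-1}+z.$$

Let $\pi^*=\pi_{Q^*}$. By (1) and the fixed-point equations,

$$Q^*-\hat f\le\sum_{m\ge0}(\gamma P^{\pi^*})^m(T\hat f-\hat f),\qquad Q^{\hat\pi}-\hat f=\sum_{m\ge0}(\gamma P^{\hat\pi})^m(T\hat f-\hat f).$$

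On subtracting, the terms with $m=0$ cancel. Then (5) gives $\|Q^*-Q^{\hat\pi}\|_\rho\le2H\eta+2\Gamma_\rho(3\|z\|+6b_1)$. Taking the infimum over $f'$ proves (8). □

### 4.4 Proof of the Lower Bound

*Proof of Theorem 4* The construction reverses the argument just given. It has stages whose masses decrease geometrically and whose lengths decrease linearly.

**Parameters.** Put $D=C/(120J)\ge2$ and $\mu=\log D/\log W$. Let $n\ge0$ be the largest integer with $n+\mu n(n+1)/2\le J$. By maximality,

$$J<(n+1)+\frac{\mu(n+1)(n+2)}2\le\frac{((n+2)\mu+1)^2}{2\mu}.$$

Hence $WD^{n+2}\ge\exp\sqrt{2J\log W\log D}$, and (10) implies

$$N\le D^n/(120J)^2.\tag{14}$$

In particular, $n\ge1$. Let $k_0=1$, and let $k_i=\lceil(n-i+1)\mu\rceil$ for $1\le i\le n$. Then $\sum_{i=1}^nk_i\le J$, and $nk_i\le n+\mu n^2\le3J$ for every $i$.

Let $p_0,\dots,p_n$ be probabilities with $p_i$ proportional to $D^{-i}$, so that $p_i\le D^{-i}$. Put $\theta=1/(4n)$. For $1\le j\le k_i$, define

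$$v_{n,1}=\gamma,\qquad v_{i,j}=\gamma^{j-1}v_{i,1},\qquad v_{i,1}=\gamma(1-2\theta)\,v_{i+1,k_{i+1}}\quad(i<n).$$

Since $(1-2\theta)^n\ge1/2$, all these numbers lie in $[\gamma^{J+1}/2,\gamma]$. So does their average $\bar v=\sum_{i,j}(p_i/k_i)v_{i,j}$.

**The MDPs.** A *tag* is a point $\omega=(m,c)$ of $\{1,\dots,M\}\times\mathbb R/\mathbb Z$, where $M=2500N^2$. The MDPs are indexed by a sign $\sigma\in\{\pm1\}$ and by $\alpha\in(\mathbb R/\mathbb Z)^M$. A tag is *marked* if $c-\alpha_m\in[0,\theta)$. The marked tags thus have uniform measure $\theta$.

The states are $o$, $\oplus$, $\ominus$, and the tuples $(s,i,j,\omega)$ with sign $s=\pm1$, stage $0\le i\le n$, position $1\le j\le k_i$ and tag $\omega$. This is a finite union of points and circles, so it is compact. The actions are $0$ and $1$. To *exit with bias $b$* means to move to $\oplus$ with probability $(1+b)/2$ and to $\ominus$ otherwise.

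- At $\oplus$ and $\ominus$ the rewards are $+1$ and $-1$, respectively, and the next state is $o$.
- At $o$ the reward is $-\gamma\bar v/4$. The next state is $o$ with probability $1/2$, and $\oplus$ or $\ominus$ with probability $1/8$ each. With the remaining probability $1/4$, action $a$ causes an *entry* at $(2a-1,i,j,\omega)$. Here $(i,j)$ has probability $p_i/k_i$, and $\omega$ is uniform.
- At $(s,i,j,\omega)$, action $0$ has reward $-1$ and leads to $o$.
- At $(s,i,j,\omega)$, action $1$ has reward $0$. If $j>1$, it leads to $(s,i,j-1,\omega)$. If $j=1$, it *completes* the stage as follows, where $b=\sigma sv_{i,1}/\gamma$.
  - If $\omega$ is marked or $i=n$, exit with bias $b$.
  - Otherwise, exit with bias $-b$ with probability $\theta/(1-\theta)$. With the remaining probability, move to $(s,i+1,k_{i+1},\omega')$, where $\omega'$ is uniform among the marked tags.

The behaviour policy is uniform at $o,\oplus,\ominus$. Elsewhere it takes action $1$ with probability $1/W$.

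**Realizability.** Define $Q_\sigma(\oplus,a)=1$, $Q_\sigma(\ominus,a)=-1$, and

$$Q_\sigma(o,a)=\tfrac{\gamma\bar v}4\big(\sigma(2a-1)-1\big),\qquad Q_\sigma((s,i,j,\omega),0)=-1,\qquad Q_\sigma((s,i,j,\omega),1)=\sigma sv_{i,j}.$$

The maximum over actions is $0$ at $o$ and $\sigma sv_{i,j}$ at a tuple. The equation $TQ_\sigma=Q_\sigma$ is immediate, except when a stage $i<n$ is completed with an unmarked tag. There it follows from

$$-\frac\theta{1-\theta}v_{i,1}+\frac{1-2\theta}{1-\theta}\,\gamma v_{i+1,k_{i+1}}=v_{i,1}.$$

So $Q^*=Q_\sigma$ for every $\alpha$. Let $\mathcal F$ consist of the four functions $Q_\sigma(\cdot,a)$.

**Mixing.** Under $\pi_b$, every state leads to $o$ with probability at least $1/2$. Hence there is a unique stationary law $\nu$, it has $\nu(o)\ge1/2$, and $\|P_b^m(x,\cdot)-\nu\|_{TV}\le2^{-m}$ for all $x$.

**Concentrability.** Considering one step from $o$ shows that $\nu(\oplus),\nu(\ominus)\ge1/16$. It also shows that, on each cell $(s,i,j)$, the measure $\nu$ is at least $p_i/(16k_i)$ times the uniform law of the tag.

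Now start from $o$ and follow any sequence of policies. A trajectory that passes to the next stage receives a marked tag, so it cannot pass a second time before returning to $o$. To be in cell $(s,i,j)$ at a given time, it must therefore have made its last entry in stage $i$ or $i-1$. The position of that entry determines its time. Summing over these positions, the law of the state on the cell is at most

$$\tfrac14\big(p_i+p_{i-1}/\theta\big)\le\tfrac54nDp_i$$

times the uniform law, where $p_{-1}=0$. Its density with respect to $\nu$ is thus at most $20nk_iD\le C/2$. At $o,\oplus,\ominus$ the density is at most $16\le C/2$.

Since $\nu$ is a total-variation limit of laws reached from $o$, the same bounds hold when starting from $\nu$. The choice of the action contributes a factor of at most $2$. So $c_\nu(m)\le C$, and all these problems belong to $\mathcal P(\gamma,W,C)$.

**The path hides $\sigma$.** Draw $\alpha$ uniformly. We bound the total variation distance between the resulting laws of the data for $\sigma=1$ and $\sigma=-1$.

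First, start the path from $o$ at time $-4$ instead of from stationarity. This changes each law by at most $1/32$. The extended path has at most $5N$ transitions.

Second, a new tag is drawn at each entry and at each passage to the next stage. Its index $m$ is uniform and independent of the past, so some index repeats with probability at most $(5N)^2/M=1/100$. For a new index, $\alpha_m$ is uniform and independent of the past. At an entry, the tag is then uniform, and it is marked with probability $\theta$ independently of its value. At a passage, the tag is uniform and marked. At a cost of $1/100$ for each law, we may therefore use the process in which every tag and its mark are generated in this way.

In that process the mark of an entry tag is used only when its stage is completed, so it can be drawn at that moment. If $i<n$, the next state is then $\oplus$ with probability

$$\theta\,\frac{1+b}2+(1-\theta)\frac\theta{1-\theta}\,\frac{1-b}2=\theta.$$

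Likewise it is $\ominus$ with probability $\theta$, and it lies in the next stage with probability $1-2\theta$. None of these probabilities depends on $\sigma$.

The two processes can therefore be coupled to agree until one of two things happens: an entry into stage $n$, or the completion of a stage $i$ after an entry into stage $i-1$. For each entry, these events have total probability at most

$$p_n+\sum_{i=1}^np_{i-1}W^{-k_i}\le(n+1)D^{-n}\le2JD^{-n}.$$

By (14), the coupling fails with probability at most $10JND^{-n}<1/1000$. Altogether, the two laws of the data are within $2/32+2/100+1/1000<1/10$.

**Conclusion.** The optimal action at $o$ is $(1+\sigma)/2$. Hence for some $(\sigma,\alpha)$, with probability at least $9/20$, the learned policy gives weight at least $1/2$ to the other action. The action gap at $o$ is $\gamma\bar v/2$, so on this event $V^*(o)-V^{\hat\pi}(o)\ge\gamma\bar v/4$. Since $o$ leads to itself with probability $1/2$, we have $(Q^*-Q^{\hat\pi})(o,a)\ge\gamma^2\bar v/8$ for both actions. Therefore

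$$\|Q^*-Q^{\hat\pi}\|_\nu\ge\frac{\gamma^2\bar v}{16}\ge\frac{\gamma^{J+3}}{32}\ge\frac{\gamma^J}{256}=2\varepsilon.\qquad\square$$

*Proof of Corollary 5* We have $G\ge\sqrt H\log H$ and $\log(HWC/\varepsilon)=O(\sqrt H)=o(G)$. On $\mathcal P(\gamma,W,C)$ we may take $B=H$ and $\Lambda_N=O(\log^2N)$. So (9), applied with $\varepsilon/2$, gives

$$\log N^*\le(1+o(1))\sqrt{2H\log W\log C\log(8H^2/\varepsilon)}.$$

In Theorem 4, $J=(1-o(1))H\log(1/\varepsilon)$ and $J\le H^{3/2}$. Its conditions thus hold for large $H$, and

$$\log N^*\ge(1-o(1))\sqrt{2H\log W\,\log\big(C/(120H^{3/2})\big)\,\log(1/\varepsilon)}.$$

Both claims follow by comparing these bounds. □

## 5 Related Work

The loss (3) builds on the auxiliary-function device of ASM. Faster rates for their one-step loss were obtained by Farahmand et al. (2016) and Chen and Jiang (2019). Xie and Jiang (2020) made the error propagation linear in $H$, and Xi and Xie (2026) showed that the resulting horizon dependence is optimal for independent transitions. These results all need a small inherent Bellman error. Part c) of Theorem 3 is a bound of this known type, included to show that the same estimator retains it. Its last step, like Lemma 9, follows Munos (2007).

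The closest upper bound is that of Xie and Jiang (2021). They need only realizability, and the idea of testing a candidate on sets defined by a rival is theirs. They assume bounded transition densities and obtain a sample complexity of order $\varepsilon^{-4}$. Under that assumption their bound is polynomial in $H$, whereas ours is better in $\varepsilon$. Theorem 3 needs no transition densities. Pairwise tests for policy evaluation were developed further by Liu et al. (2025) and van der Laan et al. (2026). Other ways around the inherent Bellman error assume a realizable density ratio (Zhan et al., 2022) or linear realizability of all policies (Tkachuk et al., 2024).

Several further ingredients of the algorithm are known. Importance-weighted multi-step returns go back to Precup et al. (2000). Long returns have been used to restore contraction in off-policy evaluation (Chen et al., 2022), which is the mechanism behind part a). One-sided multi-step constraints on $Q^*$ appear in He et al. (2017), and test functions for Bellman residuals in Zanette and Wainwright (2022). The new step is the recursion (13) across error levels with varying segment lengths. It allows segments much shorter than the horizon, for which no contraction is available.

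The closest lower bounds are those of Foster et al. (2022) and Jia et al. (2024). From them we take the hiding of marked states among many others of equal value, and the use of layers with geometrically decreasing mass. Placing an informative transition behind a long run of specific actions is in the spirit of the reduction of Jia et al. The data of Foster et al. are not trajectories. Jia et al. treat episodic policy evaluation with a coverage coefficient defined for the evaluated policy, so their exponential bound does not conflict with (9). Liu et al. (2026) give lower bounds for control under partial coverage. In Theorem 4, entries at every position make one rapidly mixing path cover all policies, and the tapered stage lengths give the constant $\sqrt2$.

We know of no earlier subexponential upper bound under realizability and ordinary concentrability. Nor do we know of an earlier superpolynomial lower bound for control from trajectories that cover all policies.

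## 6 Conclusions and Future Work

When learning from a single path, a function set that approximates $Q^*$ is enough for a near-optimal policy at rate $\tilde O(N^{-1/2})$. Giving up closure under the Bellman operator has a cost that is exponential in the square root of the horizon, and this cost cannot be avoided.

The results have several limitations. For general $\rho$, Theorem 3 needs $\Gamma_\nu<\infty$ in addition to the condition of ASM. Choosing $\lambda$ requires an upper bound on the mixing coefficients. The multiplier of $E^*_\eta$ in (6) is of order $H^2C$, whereas ASM multiply their error measure by $H^2\sqrt C$, so their bound may be smaller on some misspecified problems. We make no claim that (4) can be minimized efficiently.

Theorem 4 requires $C$ to be at least of order $H\log(1/\varepsilon)$. Whether polynomial sample complexity is possible for constant $C$ remains open, as does the case of an unknown behaviour policy.

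## Appendix: Proofs of the Auxiliary Results

*Proof of Proposition 2* a) By Cauchy–Schwarz, $\Gamma_\rho^2\le H\sum_{m\ge1}\gamma^mc_\rho(m)\le H^3C_{\rho,\nu}$.

b) One step after $\rho$, the law of the state is absolutely continuous with respect to $\nu$. Since $\beta_n\to0$, following $\pi_b$ for $n$ more steps gives laws that converge to $\nu$ in total variation. Now take a uniform action and then follow $\pi_1,\dots,\pi_m$. The resulting laws are at most $C\nu$, and they converge to $\nu P^{\pi_1}\cdots P^{\pi_m}$. So $c_\nu(m)\le C$. The bounds on $\Gamma_\rho$ and $\Gamma_\nu$ follow by summation.

c) As a state-action law, $\nu$ is at most $W/L$ times the stationary law of $Z_t$. Hence $\nu P^\pi\le W\nu$ for every $\pi$. By (1), $|f-Tf|\le|f-Q^*|+\gamma P^\pi|f-Q^*|$ for a suitable $\pi$. This gives the first two claims.

For the last claim, fix $\varepsilon'>0$ and choose a sequence $f_j\in\mathcal F^L$ with $\|f_{j+1}-Tf_j\|\le E_1+\varepsilon'$. By (1), $|f_{j+1}-Q^*|\le|f_{j+1}-Tf_j|+\gamma P^{\pi_j}|f_j-Q^*|$ for suitable $\pi_j$. Unrolling and using (5) gives $\|f_n-Q^*\|\le(1+\Gamma_\nu)(E_1+\varepsilon')+2B\gamma^n$. Let $n\to\infty$ and $\varepsilon'\to0$. □

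The next lemma is a standard offset symmetrization argument (compare Liang et al., 2015).

**Lemma 10** *Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $\Phi$ be a class of functions with values in $[-1/8,1/8]$. Suppose that, on any $2n$ points, the value vectors of $\Phi$ are covered within $\ell^1$-distance $1$ by at most $\mathcal N$ vectors in $[-1/8,1/8]^{2n}$. Then, with probability at least $1-\delta'$, all $\phi\in\Phi$ satisfy*

$$\sum_i\phi(\xi_i)\le n\,\mathbb E\phi+4n\,\mathbb E\phi^2+\log(\mathcal N/\delta')+2.$$

*Proof* Put $\psi=\phi+2\phi^2$. Then $\psi^2\le2\phi^2$, so $\phi\le\psi-\psi^2$ and $\psi+\psi^2\le\phi+4\phi^2$. By Markov's inequality, it suffices to show that $\mathbb E\exp U\le e^2\mathcal N$, where

$$U=\sup_\phi\sum_i\big[\psi(\xi_i)-\psi(\xi_i)^2-\mathbb E\psi-\mathbb E\psi^2\big].$$

Introduce an independent copy $(\xi_i')$ and independent uniform signs $\epsilon_i$. By Jensen's inequality and symmetry,

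$$\mathbb E\exp U\le\mathbb E\sup_\phi\exp\sum_i\big[\epsilon_i(\psi(\xi_i)-\psi(\xi'_i))-\psi(\xi_i)^2-\psi(\xi'_i)^2\big].$$

Condition on both samples. The maps $\phi\mapsto\pm\psi-\psi^2$ are $2$-Lipschitz on $[-1/8,1/8]$, so passing to the cover costs a factor $e^2$. Each vector of the cover contributes at most $1$, because $\cosh(a-b)\le\exp(a^2+b^2)$. □

*Proof of Lemma 6* We use a simple form of blocking (Yu, 1994). The term $l_t$ is a function of the segment $\xi_t=(X_t,A_t,R_t,\dots,X_{t+K})$. Split $\{1,\dots,N-K\}$ into residue classes modulo $K+\tau$. Within a class, consecutive segments are separated by $\tau$ transitions. By the Markov property, the joint law of the $n$ segments of a class is within $n\beta_\tau$ of the product law in total variation. Summed over the classes, these errors are at most $N\beta_\tau\le\delta/2$.

Fix $k$, $s$ and a further sign $\pm$. Let $\Phi$ consist of the functions $\phi=\pm l_t/(512B^2W^k)$, as $f,f',y,\kappa$ vary. We may restrict $y$ to $[0,2B]$. By Lemma 1, $|\phi|\le1/32$.

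We now bound the covering number of $\Phi$. Since $n(K+1)\le N$, any $2n$ segments contain at most $2N$ states, counted with multiplicity, and $2n\le N$. Write $v=V_{\mathcal F^\times}$. A greedy policy is determined by the pairwise comparisons of $L$ elements of $\mathcal F$. By Sauer's lemma, greedy policies therefore have at most $(2N+1)^{L^2v}$ restrictions to these states. Each restriction fixes the weights $w_t$.

With the weights fixed, replacing $(f,f',y,\kappa)$ by $(\tilde f,\tilde f',\tilde y,\tilde\kappa)$ changes $\phi$ on a segment by at most

$$\frac1B\sum_{x,a}\big(|f-\tilde f|+|f'-\tilde f'|\big)(x,a)+\frac{|y-\tilde y|}B+|\kappa-\tilde\kappa|,$$

where $x$ runs over the states of the segment.

The pseudo-dimension of $\mathcal F$ is at most $v$ (ASM, Proposition 3a). By Haussler (1995, Corollary 3), a class of pseudo-dimension at most $v$ with values in an interval of length $2B$ has empirical $L^1$ covering number at most $e(v+1)(4eB/\varepsilon')^v$ at radius $\varepsilon'$. Use $\varepsilon'=B/(8LN)$ for each of the $2L$ components of $f$ and $f'$. Use grids of mesh $1/(4N)$ for $y/B$ and $\kappa$. The total $\ell^1$-error is then at most $1$, and

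$$\mathcal N\le(2N+1)^{L^2v}\big[e(v+1)(32eLN)^v\big]^{2L}(8N+1)^2.$$

Thus $\log\mathcal N\le c\,L^2(v+1)\log N$ for an absolute constant $c$.

Apply Lemma 10 with $\delta'=\delta/(8N^2)$ to every nonempty residue class, every $k\le K$ and all four pairs of signs. There are at most $4N^2$ such choices. Sum over the classes and use the second-moment bound of Lemma 1. With probability at least $1-\delta$, for all $f$ and $\chi$,

$$|\hat{\mathcal L}_N(f,\chi)-\mathcal L(f,\chi)|\le\tfrac12\|h\|^2+\frac{512B^2W^k(K+\tau)}{N-K}\Big(\log\frac{8N^2\mathcal N}\delta+2\Big).$$

Since $N-K\ge N/2$, the last term is at most $\lambda^2W^k$ when the absolute constant $c_0$ is large enough. □
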